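# A Short Convergence Proof for Manifold Sampling on Piecewise Linear Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Khan, Larson, and Wild for manifold sampling applied to $f \triangleq \psi + h\circ F$, where $\psi$ and $F$ are smooth and $h$ is piecewise linear and possibly nonconvex. The proof shows that a nonstationary cluster point would trap the iterates in a region where the trust-region radius cannot collapse. It needs no preliminary limit theorem for the radii or the model gradients and no case analysis of the iterate sequence. The original statement needs one correction: cluster points satisfy $0\in\nabla\psi(x)+\nabla F(x)\,\partial_{\mathrm C}h(F(x))$, which is Clarke stationarity of $f$ whenever the chain rule is exact. A one-dimensional example shows that Clarke stationarity can otherwise fail, and we prove that the corrected condition describes the possible cluster points exactly.

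## 1 Introduction

We consider the unconstrained minimization of

$$f(x)\triangleq\psi(x)+h(F(x)),\tag{1}$$

where $\psi\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^p$ are smooth and $h\colon\mathbb R^p\to\mathbb R$ is piecewise linear. Manifold sampling is a trust-region method for (1) that replaces $\nabla F(x)\in\mathbb R^{n\times p}$ by the gradient of a model. The main theorem of Khan, Larson, and Wild [6, Theorem 4.1] asserts that every cluster point $x^*$ of the method satisfies $0\in\partial_{\mathrm C}f(x^*)$.

The proof in [6] treats $\partial_{\mathrm C}f(x)$ as equal to

$$\mathcal H(x)\triangleq\nabla\psi(x)+\nabla F(x)\,\partial_{\mathrm C}h(F(x)).\tag{2}$$

For nonconvex $h$ the set $\mathcal H(x)$ can be larger, and **the theorem as printed is false**; Section 5.1 gives a counterexample. We prove that $0\in\mathcal H(x^*)$ at every cluster point, without adding any hypothesis to those of [6]. This yields the printed conclusion for every problem on which that conclusion holds for all runs (Section 5.2).

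Our main purpose is to simplify the argument. After its local estimates, [6] proves that the radii tend to zero, that the model gradients have a vanishing subsequence, and that limits along suitable subsequences are stationary. It then distinguishes three cases: finitely many successful iterations, convergent iterates, and nonconvergent iterates. The last case uses a summation over excursions, in the style of Kiwiel's analysis of gradient sampling [7]. We retain the local estimates, with full proofs, and replace all the rest by one induction on the quantity $f(x^k)+\sigma\|x^k-x^*\|$.

Manifold sampling was introduced in [9] for $h=\|\cdot\|_1$. The later methods in [10] and [8] allow nonlinear pieces and use different ratio tests. We know of no shorter proof for the method of [6] and no earlier record of the counterexample. That the chain rule can be strict is classical [2]; for a prox-linear scheme, [5, Theorem D.3] avoids the problem with a surjectivity hypothesis.

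The ideas behind our induction have precedents. Working in a ball about a nonstationary point is the approach of Shultz, Schnabel, and Byrd [14] to smooth trust-region methods (see also [11, Theorem 4.6]). Adding a multiple of the distance to the objective is familiar from Ekeland's principle [4]. Trapping iterates by charging their movement to the decrease in $f$ appears, for example, in [1].

Section 2 collects definitions and assumptions, and Section 3 states the algorithm. Section 4 contains the proof. Section 5 shows that the correction is necessary and sharp, and Section 6 discusses the hypotheses.

## 2 Background

Vector norms are Euclidean, and matrix norms are the induced ones. We write $\mathcal B(x;\Delta)$ for a closed ball and $\mathbf{cl}$, $\mathbf{int}$, and $\mathbf{co}$ for closure, interior, and convex hull.

### 2.1 Fully linear models

At an iterate $x^k$ with radius $\Delta_k$, the algorithm uses a model $M_k=[m_k^{F_1},\dots,m_k^{F_p}]^T$ of $F$. Summing the componentwise bounds of [6, Assumption 1] gives the following.

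**Assumption 1.** *Each $M_k$ is twice continuously differentiable. There are constants $\kappa_{\mathrm f},\kappa_{\mathrm g},\kappa_{\mathrm{mH}}\ge0$ such that, for all $k$ and all $y\in\mathcal B(x^k;\Delta_k)$,*

$$\|F(y)-M_k(y)\|\le\kappa_{\mathrm f}\Delta_k^2,\qquad\|\nabla F(y)-\nabla M_k(y)\|\le\kappa_{\mathrm g}\Delta_k,\qquad\sum_{j=1}^p\|\nabla^2m_k^{F_j}(y)\|\le\kappa_{\mathrm{mH}}.\tag{3}$$

### 2.2 Piecewise linear functions

**Definition 1** (following [6, 13]). A continuous function $h$ is *piecewise linear* if there are affine *pieces* $h_i(z)=\langle a_i,z\rangle+b_i$, $i=1,\dots,\bar m$, such that the closed sets $\mathcal S_i\triangleq\{z:h(z)=h_i(z)\}$ cover $\mathbb R^p$. We put

$$\tilde{\mathcal S}_i\triangleq\mathbf{cl}(\mathbf{int}(\mathcal S_i)),\qquad I_h^e(z)\triangleq\{i:z\in\tilde{\mathcal S}_i\},\qquad L_h\triangleq\max_i\|a_i\|.$$

The pieces indexed by $I_h^e(z)$ are *essentially active* at $z$.

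For a starting point $x^0$ and a maximal radius $\Delta_{\max}>0$, let $\mathcal L\triangleq\{x:f(x)\le f(x^0)\}$ and $\mathcal L_{\max}\triangleq\bigcup_{x\in\mathcal L}\mathcal B(x;\Delta_{\max})$. The next conditions come from [6, Assumption 2].

**Assumption 2.** *The function $h$ is piecewise linear, and $\mathcal L$ is bounded. On $\mathcal L_{\max}$, the map $F$ has a Lipschitz continuous gradient, and $\psi$ is twice continuously differentiable with bounded Hessian.*

### 2.3 Generalized derivatives

**Definition 2** (from [2]). For $f$ Lipschitz near $x$, the *Clarke subdifferential* $\partial_{\mathrm C}f(x)$ is the convex hull of all limits of $\nabla f(y^j)$, where $y^j\to x$ through points of differentiability. The point $x$ is *Clarke stationary* if $0\in\partial_{\mathrm C}f(x)$.

We use two standard facts. First, a piecewise linear $h$ has $\partial_{\mathrm C}h(z)=\mathbf{co}\{a_i:i\in I_h^e(z)\}$ [13, Proposition 4.3.1]. Hence (2) is the polytope

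$$\mathcal H(x)=\mathbf{co}\{\nabla\psi(x)+\nabla F(x)a_i:i\in I_h^e(F(x))\}.$$

The convergence proof uses only this description of $\mathcal H(x)$.

Second, if $\psi$ and $F$ are continuously differentiable near $x$, the sum and chain rules [2, Section 2.3, in particular Theorem 2.3.10] give

$$\partial_{\mathrm C}f(x)\subseteq\mathcal H(x).\tag{4}$$

Equality holds if $h$ or $-h$ is Clarke regular at $F(x)$, for instance if $h$ is convex or concave near $F(x)$. It also holds if $\nabla F(x)$ has rank $p$.

## 3 Algorithmic Framework

This section restates the method of [6].

### 3.1 Generator set

Iteration $k$ maintains a nonempty set $I_k$ of indices of pieces. The *generator* of the piece $h_i$ is $\nabla\psi(x^k)+\nabla M_k(x^k)a_i$, and $\mathfrak G^k$ is the set of generators with $i\in I_k$. Define

$$g^k\triangleq\operatorname*{arg\,min}\{\|g\|:g\in\mathbf{co}(\mathfrak G^k)\}.\tag{5}$$

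In terms of indices, [6, Assumption 3] reads

$$I_h^e(F(x^k))\subseteq I_k\subseteq\bigcup_{y\in\mathcal B(x^k;\Delta_k)}I_h^e(F(y)).\tag{6}$$

We need only the following consequence of (6).

**Assumption 3.** *Every $i\in I_k$ belongs to $I_h^e(z)$ for some $z\in\mathbf{co}\big(F(\mathcal B(x^k;\Delta_k))\big)$.*

### 3.2 Sufficient decrease and the $\rho_k$ test

A trial step $s^k\in\mathcal B(0;\Delta_k)$ is judged using one piece $h^{(k)}$, with gradient $a^{(k)}$. The predicted and realized decreases for this piece are

$$\begin{aligned}P_k&\triangleq\psi(x^k)-\psi(x^k+s^k)+\langle M_k(x^k)-M_k(x^k+s^k),a^{(k)}\rangle,\\R_k&\triangleq\psi(x^k)-\psi(x^k+s^k)+\langle F(x^k)-F(x^k+s^k),a^{(k)}\rangle,\end{aligned}$$

and $\rho_k\triangleq R_k/P_k$. The pair $(s^k,h^{(k)})$ that enters this ratio must satisfy

$$P_k\ge\frac{\kappa_{\mathrm d}}2\|g^k\|\min\Big\{\Delta_k,\frac{\|g^k\|}{\kappa}\Big\},\tag{7}$$

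$$h^{(k)}(F(x^k))\le h(F(x^k)),\qquad h^{(k)}(F(x^k+s^k))\ge h(F(x^k+s^k)).\tag{8}$$

In [6], $\kappa=\kappa_{\mathrm{mH}}$. We allow any $\kappa\ge0$, reading the minimum in (7) as $\Delta_k$ when $\kappa=0$.

**Algorithm 1: Manifold sampling**

Fix $\eta_1,\kappa_{\mathrm d},\gamma_{\mathrm{dec}}\in(0,1)$, $\eta_2>0$, $\kappa\ge0$, $\gamma_{\mathrm{inc}}\ge1$, $0<\Delta_0\le\Delta_{\max}$, and $x^0$. For $k=0,1,2,\dots$:

1. Build $M_k$ and choose $I_k$.
2. Compute $g^k$ from (5). If $\Delta_k\ge\eta_2\|g^k\|$, set $\rho_k=-\infty$ and go to Step 4.
3. Choose $s^k\in\mathcal B(0;\Delta_k)$ and $h^{(k)}$ satisfying (8). If the generator of $h^{(k)}$ is not in $\mathfrak G^k$, add its index to $I_k$, update $M_k$ if desired, and return to Step 2. Otherwise the pair is required to satisfy (7), and $\rho_k=R_k/P_k$.
4. If $\rho_k>\eta_1$, set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\min\{\gamma_{\mathrm{inc}}\Delta_k,\Delta_{\max}\}$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\mathrm{dec}}\Delta_k$.

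We use the following conventions.

**Step 3:** In [6], steps come from a smooth master model with gradient $g^k$ and are recomputed if (7) fails. The analysis there takes the final pair to satisfy (7) and (8), and so do we. How the pair is found plays no role.

**Final values:** The symbols $M_k$, $I_k$, and $g^k$ denote values at the end of iteration $k$. The assumptions apply to these values, as in the proof of [6, Lemma 7].

**Acceptable and successful iterations:** Iteration $k$ is *acceptable* if $\Delta_k<\eta_2\|g^k\|$ and *successful* if $\rho_k>\eta_1$. A successful iteration is acceptable and does not reduce the radius.

## 4 Analysis of Manifold Sampling

Sections 4.1 and 4.2 contain the whole convergence proof, which has three parts.

**Lemma 1** shows that successful iterations lower $f$ and that a radius small relative to $\|g^k\|$ forces success.

**Lemma 2** bounds $\|g^k\|$ from below near a nonstationary point.

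**Theorem 4.1** combines the two to rule out a nonstationary cluster point.

### 4.1 Preliminaries

The first lemma is the usual trust-region calculation; compare [3, Chapter 10] and [6, Lemma 4 and (23)].

**Lemma 1.** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for every $k$:*

*(a) if iteration $k$ is successful, then $f(x^k)-f(x^{k+1})\ge c\|g^k\|\Delta_k$;*

*(b) if $\Delta_k<C\|g^k\|$, then iteration $k$ is successful.*

*Proof.* Put $\theta\triangleq\kappa_{\mathrm d}/(2\max\{1,\eta_2\kappa\})$. An acceptable iteration has $\|g^k\|>\Delta_k/\eta_2$, so (7) gives $P_k\ge\theta\|g^k\|\Delta_k>0$.

On a successful iteration, (8) gives $f(x^k)-f(x^{k+1})\ge R_k>\eta_1P_k$. This proves (a) with $c\triangleq\eta_1\theta$.

For (b), choose $C\in(0,\eta_2]$ with $2L_h\kappa_{\mathrm f}C<(1-\eta_1)\theta$. If $\Delta_k<C\|g^k\|$, the iteration is acceptable, and (3) gives

$$|R_k-P_k|\le2L_h\kappa_{\mathrm f}\Delta_k^2\le2L_h\kappa_{\mathrm f}C\|g^k\|\Delta_k<(1-\eta_1)P_k.$$

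Hence $\rho_k>\eta_1$. □

The second lemma compares model gradients with true gradients, as in [6, Lemma 1].

**Lemma 2.** *Under Assumptions 1–3, suppose that $x^*\in\mathbf{int}(\mathcal L_{\max})$ and $0\notin\mathcal H(x^*)$. Then there is $\epsilon>0$ such that $\|g^k\|\ge\epsilon$ whenever $\|x^k-x^*\|<\epsilon$ and $\Delta_k<\epsilon$.*

*Proof.* The finitely many sets $\tilde{\mathcal S}_i$ are closed, so some open ball $W$ about $F(x^*)$ meets only those that contain $F(x^*)$. Take $\epsilon$ so small that $F$ maps $\mathcal B(x^*;2\epsilon)$ into $W$. For $k$ as in the statement, Assumption 3 and the convexity of $W$ give $I_k\subseteq I_h^e(F(x^*))$.

Thus $g^k=\nabla\psi(x^k)+\nabla M_k(x^k)a$ for some $a\in\mathbf{co}\{a_i:i\in I_h^e(F(x^*))\}$. The vector $v\triangleq\nabla\psi(x^*)+\nabla F(x^*)a$ lies in $\mathcal H(x^*)$, and by (3),

$$\|g^k-v\|\le\|\nabla\psi(x^k)-\nabla\psi(x^*)\|+L_h\|\nabla F(x^k)-\nabla F(x^*)\|+L_h\kappa_{\mathrm g}\epsilon.$$

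Let $d>0$ be the distance from $0$ to $\mathcal H(x^*)$. By continuity of the gradients, a sufficiently small $\epsilon\le d/2$ makes the right-hand side at most $d/2$ for all such $k$. Then $\|g^k\|\ge d/2\ge\epsilon$. □

### 4.2 Stationarity of cluster points

**Theorem 4.1.** *Under Assumptions 1–3, every cluster point $x^*$ of the iterates of Algorithm 1 satisfies*

$$0\in\mathcal H(x^*)=\nabla\psi(x^*)+\nabla F(x^*)\,\partial_{\mathrm C}h(F(x^*)).$$

*In particular, $0\in\partial_{\mathrm C}f(x^*)$ whenever (4) is an equality at $x^*$.*

*Proof.* By Lemma 1(a), $f(x^k)$ is nonincreasing. Hence the iterates lie in $\mathcal L$, the point $x^*$ is interior to $\mathcal L_{\max}$, and $f(x^k)\ge f(x^*)$ for all $k$.

Suppose that $0\notin\mathcal H(x^*)$. Take $\epsilon$ from Lemma 2, and put $\delta\triangleq\epsilon\min\{1,C\}$ and $\sigma\triangleq c\epsilon\min\{1,1/\eta_2\}$. Whenever $\|x^k-x^*\|<\epsilon$,

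$$\Delta_k<\delta\ \Longrightarrow\ \text{iteration $k$ is successful}\ \Longrightarrow\ f(x^k)-f(x^{k+1})\ge\sigma\Delta_k.\tag{9}$$

The first implication follows from Lemma 2 and Lemma 1(b). The second follows from Lemma 1(a), because $\|g^k\|\ge\epsilon$ if $\Delta_k<\epsilon$, while acceptability gives $\|g^k\|>\epsilon/\eta_2$ if $\Delta_k\ge\epsilon$.

Now define

$$V_k\triangleq f(x^k)-f(x^*)+\sigma\|x^k-x^*\|.$$

Since $x^*$ is a cluster point, $V_K<\sigma\epsilon$ for some $K$. If $V_k<\sigma\epsilon$, then $\|x^k-x^*\|<\epsilon$, so (9) applies. The iterate then either stays fixed or moves by at most $\Delta_k$ while $f$ falls by at least $\sigma\Delta_k$. Therefore $V_{k+1}\le V_k$. By induction, (9) holds for every $k\ge K$.

From iteration $K$ on, the radius can thus be reduced only when it is at least $\delta$, and so

$$\Delta_k\ge\underline\Delta\triangleq\min\{\Delta_K,\gamma_{\mathrm{dec}}\delta\}>0\qquad\text{for all }k\ge K.\tag{10}$$

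Every successful iteration $k\ge K$ lowers $f$ by at least $\sigma\underline\Delta$. Since $f(x^k)\ge f(x^*)$, there are only finitely many of them. Eventually, then, every iteration multiplies the radius by $\gamma_{\mathrm{dec}}<1$, contradicting (10). □

### 4.3 Existence of trial steps

Theorem 4.1 applies to any run and does not depend on this subsection. For completeness, we check that Step 3 can be carried out. The next statement is in [6, Lemma 2], and a version for regions is in Ovchinnikov [12, Lemma 4.1]. Both are proved by induction; we use a chord instead.

**Lemma 3.** *Let $h$ be piecewise linear and $u,v\in\mathbb R^p$. Some piece $h_i$ that is essentially active at a point of $\mathbf{co}\{u,v\}$ satisfies $h_i(u)\le h(u)$ and $h_i(v)\ge h(v)$.*

*Proof.* The finitely many closed sets $\mathcal S_i$ cover $\mathbb R^p$ and have nowhere dense boundaries. Their interiors therefore have dense union, so the sets $\tilde{\mathcal S}_i\subseteq\mathcal S_i$ also cover $\mathbb R^p$.

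Put $z(t)\triangleq(1-t)u+tv$, $\ell(t)\triangleq(1-t)h(u)+th(v)$, and $\phi(t)\triangleq h(z(t))-\ell(t)$, so that $\phi(0)=\phi(1)=0$. Let $t_0\triangleq\inf\{t\in(0,1]:\phi(t)\ge0\}$. Then $\phi(t_0)=0$, and there are $t_j\to t_0$ with $t_j\ne t_0$ and $\phi(t_j)/(t_j-t_0)\ge0$. Indeed, such points exist to the right of $t_0$ if $t_0=0$, and otherwise $\phi<0$ on $(0,t_0)$.

Some $\tilde{\mathcal S}_i$ contains $z(t_j)$ for infinitely many $j$ and hence contains $z(t_0)$. The affine function $h_i(z(t))-\ell(t)$ agrees with $\phi$ at $t_0$ and at these $t_j$. It therefore vanishes at $t_0$ and has nonnegative slope, so it is nonpositive at $0$ and nonnegative at $1$. □

A step along $-g^k$ serves all generators at once, an observation also used in [10, Section 3.4].

**Lemma 4.** *Under Assumptions 1 and 2, suppose that $x^k\in\mathcal L$, $g^k\ne0$, and $\kappa\ge\kappa_{\mathrm{fH}}\triangleq\sup_{\mathcal L_{\max}}\|\nabla^2\psi\|+L_h\kappa_{\mathrm{mH}}$. Put $t\triangleq\min\{\Delta_k,\|g^k\|/\kappa\}$. Then $s^k=-tg^k/\|g^k\|$ satisfies (7) for every piece whose generator lies in $\mathfrak G^k$.*

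*Proof.* For such a piece $h_i$, the function $\psi+\langle M_k,a_i\rangle$ has a gradient $w\in\mathfrak G^k$ at $x^k$, and its Hessian has norm at most $\kappa$ on $\mathcal B(x^k;\Delta_k)$. The optimality condition for (5) gives $\langle w,g^k\rangle\ge\|g^k\|^2$. By Taylor's theorem, $P_k\ge t\|g^k\|-\kappa t^2/2\ge t\|g^k\|/2$. □

For $\kappa\ge\kappa_{\mathrm{fH}}$, use this step together with the piece from Lemma 3 for $u=F(x^k)$ and $v=F(x^k+s^k)$. Each pass through Step 3 then either computes $\rho_k$ or adds a new index permitted by Assumption 3, so there are at most $\bar m$ passes. The proof of [6, Lemma 3] also produces the constant $\kappa_{\mathrm{fH}}$.

## 5 Counterexample and Sharpness

### 5.1 A censored $\ell_1$ problem

Take $n=1$, $p=2$, $\psi=0$, and

$$h(z)=|z_1|+|1-\max\{z_2,0\}|,\qquad F(x)=(x,2x).$$

This $h$ is a censored $\ell_1$ loss of the kind tested in [6, Section 5.1]. Checking the intervals $x\le0$, $0\le x\le\frac12$, and $x\ge\frac12$ gives

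$$f(x)=\max\{1-x,\,3x-1\}.$$

Thus $f$ has bounded level sets, and its only Clarke stationary point is $\frac12$. With the exact models $M_k=F$, Assumptions 1 and 2 of [6] hold.

The essentially active pieces at $F(0)=(0,0)$ are $1\pm z_1$ and $1\pm z_1-z_2$. Their generators are $\pm1$ and $\pm1-2$, so

$$\mathcal H(0)=[-3,1],\qquad\text{whereas}\qquad\partial_{\mathrm C}f(0)=\{-1\}.$$

Start at $x^0=0$ with any parameter values. Every index set satisfying (6) gives $\{-1,1\}\subseteq\mathfrak G^k$ and hence $g^k=0$. No iteration is acceptable, so $x^k=0$ for all $k$, although $f'(0)=-1$. This contradicts [6, Theorem 4.1]. The faulty step, in that proof and in the proof of [6, Lemma 7], is the substitution of $\partial_{\mathrm C}f$ for the set $\mathcal H$ of [6, Lemma 1].

The failure is not confined to one starting point. Take any $x^0<0$ and the largest $I_k$ allowed by (6). If $\Delta_k\ge|x^k|$, then $g^k=0$ and the iterate stays fixed. Otherwise the only piece in use is $1-z_1$, and the step $s^k=\Delta_k$ satisfies (7), (8), and $x^k+s^k<0$. The resulting iterates are negative and nondecreasing. Since $\mathcal H(x)=\{-1\}$ for $x<0$, Theorem 4.1 shows that their limit is $0$.

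### 5.2 The set of possible cluster points

**Proposition 1.** *Let Assumption 2 hold. Consider all runs of Algorithm 1 that start in $\mathcal L$ and satisfy Assumption 1 and (6). Their cluster points form exactly the set $\{x\in\mathcal L:0\in\mathcal H(x)\}$.*

*Proof.* Assumption 2 remains valid for any starting point in $\mathcal L$. One inclusion therefore follows from Theorem 4.1 and the monotonicity of $f(x^k)$.

Conversely, let $x\in\mathcal L$ satisfy $0\in\mathcal H(x)$. Start at $x$, let $M_k$ be the first-order Taylor model of $F$, and let $I_k=I_h^e(F(x))$. Assumption 1 holds because $\nabla F$ is Lipschitz. Since $\mathbf{co}(\mathfrak G^k)=\mathcal H(x)$, we have $g^k=0$ and $x^k=x$ for all $k$. □

For a given problem, the conclusion printed in [6] therefore holds for all these runs if and only if every $x\in\mathcal L$ with $0\in\mathcal H(x)$ is Clarke stationary. In that case Theorem 4.1 proves it.

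## 6 Discussion

The proof of Theorem 4.1 uses less than the stated assumptions. It needs the continuous differentiability of $\psi$ and $F$, the first two bounds in (3), and Assumption 3. It does not use Lipschitz gradients, Hessian bounds, the left inclusion in (6), or the restriction $\eta_2\kappa_{\mathrm{mH}}<1$ imposed in [6]. Boundedness of $\mathcal L$ serves only to ensure that cluster points exist.

One can also keep the conclusion $0\in\partial_{\mathrm C}f(x^*)$ by changing the requirement on the generators. Put $f_i\triangleq\psi+h_i\circ F$ and $\mathcal T_i\triangleq\mathbf{cl}(\mathbf{int}\{x:f(x)=f_i(x)\})$, and require $\mathcal T_i$ to meet $\mathcal B(x^k;\Delta_k)$ for every $i\in I_k$. For small $\epsilon$ in Lemma 2, each such $\mathcal T_i$ contains $x^*$. Definition 2 then gives $\nabla f_i(x^*)\in\partial_{\mathrm C}f(x^*)$, and hence $v\in\partial_{\mathrm C}f(x^*)$. Lemma 2 and Theorem 4.1 thus hold with $\partial_{\mathrm C}f(x^*)$ in place of $\mathcal H(x^*)$. This requirement concerns the pieces of the composition itself, however, and the algorithm is given only the essentially active pieces of $h$.
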